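# Globally Near-Optimal Steering of Language Models under a Nondegenerate Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-logit steering aligns a frozen language model by adding a vector to the final hidden state at each of $T$ positions. Its natural objective, expected reward minus sequence-level Kullback–Leibler (KL) divergence, is not concave. We show that it can nevertheless be maximized globally, to any additive accuracy $\epsilon$. We assume rewards in $[0,1]$, a head whose rows have diameter at most one, and a penalty whose curvature (the weighted token Fisher matrix plus any quadratic damping) is at least $\mu$. The backbone and the black-box reward are otherwise arbitrary. A stochastic gradient method that branches at every position comes within $\epsilon$ of the global maximum with probability at least $\epsilon^{O(1/\mu^2)}$, whatever the horizon. All restarts can share one batch of $e^{O(1/\mu)}\,\mathrm{poly}(T,1/\epsilon)$ branched rollouts of the unsteered model. For fixed $\mu$, this is a fully polynomial additive approximation scheme. Both exponents are essentially optimal: $e^{\Omega(1/\mu)}$ reward queries are necessary, and the randomized Exponential Time Hypothesis excludes time $2^{o(1/\mu^2)}\,\mathrm{poly}(T,1/\epsilon)$. Without a curvature bound, the problem is NP-hard at constant accuracy.

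## 1 Introduction

A deployed language model is often asked to satisfy a reward that was unavailable during training. *Pre-logit steering* does this by optimizing one additive vector per position, just before the language-model head [1, 2]. Entesari, Zhang, Khashabi and Fazlyab [1] pose the task as maximizing reward minus the sequence-level KL divergence from the reference model. Their method, MISVO, replaces the divergence by a quadratic built from Fisher matrices that are estimated once and then frozen. They prove that the two penalties have the same gradient to first order near zero steering.

This leaves open whether either objective can actually be maximized. Both are nonconcave functions of $Td$ variables, where $d$ is the hidden width. The exact penalty is itself nonconvex, because early interventions change the contexts in which later ones are charged. The global guarantees that we know for policy gradient need the policy class to fit the reward, or leave an error term measuring the misfit [4–8]. Steering vectors do not see the generated prefix, so there is little reason to expect such a fit.

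We remove this requirement by asking how lucky a run of stochastic gradient ascent must be. Suppose that the response used to build each gradient happens to look like a sample from the optimal steered policy. We show that a branched gradient estimator then behaves, on average, like the gradient of a strongly concave function. The probability of this event is governed by the KL divergence between the optimal and current policies, and the penalty keeps the sum of these divergences small.

Our results assume rewards in $[0,1]$ and a normalized head. The parameter $\mu$ is a lower bound on the curvature of the penalty (Assumption 1).

- **An exact global identity.** For any two steering sequences, a change of measure turns the stochastic gradient at the first into an exact secant towards the second. It costs at most three times their sequence-level KL divergence (Proposition 1).
- **Global optimization from reference rollouts.** One run is $\epsilon$-optimal with probability at least $\epsilon^{O(1/\mu^2)}$ (Theorem 1). One nonadaptive batch of $e^{O(1/\mu)}\,\mathrm{poly}(T,1/\epsilon)$ branched reference rollouts serves all restarts (Theorem 2). For a fixed head, KL weight and floor on token probabilities, this solves the undamped problem of [1] in time polynomial in $T$ and $1/\epsilon$ (Corollary 1).
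- **Matching lower bounds.** The query exponent $1/\mu$ is optimal. Under the randomized Exponential Time Hypothesis, the time exponent $1/\mu^2$ is optimal up to a logarithm at accuracy polynomial in $\mu$. Both statements hold for the exact objective and for the frozen-Fisher objective (Theorem 3).

## 2 Problem Setup

We fix a prompt and omit it from the notation. A response is $y=(y_1,\dots,y_T)$, over a vocabulary of size $V$. The reference model has arbitrary next-token distributions $\pi_{\rm ref}(\cdot\mid y_{<t})$, in which tokens may be masked. A black-box evaluator returns $R(y)\in[0,1]$. Norms are Euclidean unless marked otherwise.

**Pre-logit steering.** Let $W_a\in\mathbb R^d$ be the row of the head for token $a$. A sequence $u=(u_1,\dots,u_T)\in\mathbb R^{dT}$ defines the policy

$$
\pi_u^t(a):=\pi_u(a\mid y_{<t})\ \propto\ \pi_{\rm ref}(a\mid y_{<t})\,e^{\langle W_a,u_t\rangle}.
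$$

We choose the units of $u$ so that $\|W_a-W_b\|\le1$ for all $a,b$. The token Fisher matrix $F_t(u_t)$ is the covariance of $W_a$ under $\pi_u^t$. The token divergence is $\kappa_t(u):=\mathrm{KL}(\pi_u^t\|\pi_{\rm ref}^t)$. Both depend on the prefix. By the chain rule,

$$
K(u):=\mathrm{KL}(\pi_u\|\pi_{\rm ref})=\mathbb E_{\pi_u}\sum_t\kappa_t(u).
$$

**Regularized alignment.** Over a closed convex set $\mathcal U\ni0$, we maximize

$$
J(u):=\mathbb E_{\pi_u}[R]-\lambda K(u)-\tfrac12u^\top\Sigma u. \tag{1}
$$

Here $\lambda\in[0,1]$, and $\Sigma$ is block diagonal with blocks $0\preceq\Sigma_t\preceq I$. Taking $\Sigma=0$ gives the exact objective of [1]. Taking $\lambda=0$, with $\Sigma_t$ proportional to the frozen Fisher matrix $\mathbb E_{\pi_{\rm ref}}F_t(0)$, gives the MISVO objective. We call $u\in\mathcal U$ *$\epsilon$-optimal* if $J(u)\ge\sup_{\mathcal U}J-\epsilon$.

**Assumption 1 (Nondegenerate penalty).** For some $\mu\in(0,1]$, we have $\Sigma_t+\lambda F_t(u_t)\succeq\mu I$ for every $u\in\mathcal U$, position and prefix.

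The assumption does not involve the reward. If $\Sigma_t\succeq\mu I$, it holds for every model. We use the abbreviations

$$
r:=\sqrt{2/\mu},\qquad H:=1+\frac{\lambda}{4\mu},\qquad \mathcal U_r:=\{u\in\mathcal U:\|u\|\le r\}.
$$

Running times count arithmetic operations, reward queries, evaluations of $\pi_{\rm ref}$ at chosen prefixes, and Euclidean projections $\Pi$ onto $\mathcal U_r$.

## 3 Proposed Method: Branched Steering Ascent

For the current iterate $u$, define the penalized return and its conditional expectation by

$$
f_u(y):=R(y)-\lambda\sum_{t=1}^T\kappa_t(u),\qquad Q_t(a):=\mathbb E_{\pi_u}[f_u\mid y_{<t},\,y_t=a].
$$

A *probe* at $u$ has three parts: a response $y\sim\pi_u$, an alternative token $\tilde y_t\sim\pi_u(\cdot\mid y_{<t})$ at each position, and a fair coin $\zeta_t\in\{0,1\}$ at each position. Given $y$, the alternatives and coins are independent. Let $P_u$ denote this law, and put

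$$
w_t:=W_{y_t}-W_{\tilde y_t},\qquad \Delta_t:=Q_t(y_t)-Q_t(\tilde y_t).
$$

A covariance is half the expected product of differences of two independent copies. Also $\nabla_{u_t}\kappa_t=F_t(u_t)u_t$ [1, Section 4.2]. Hence

$$
g_t^0:=\zeta_t\big(\Delta_t-\lambda\langle u_t,w_t\rangle\big)w_t-\Sigma_tu_t
\quad\text{satisfies}\quad \mathbb E_{P_u}[g^0]=\nabla J(u). \tag{2}
$$

The term $\lambda\langle u_t,w_t\rangle$ estimates the analytic Fisher component identified in [1]. The suffix term that MISVO omits is contained in $\Delta_t$.

### 3.1 Algorithm

We estimate $\Delta_t$ by branching and multiply it by a weight close to one. A *completion* of a prefix is an independent continuation to length $T$ under $\pi_u$.

**Algorithm 1: Branched steering ascent**

1. **Input:** accuracy $\epsilon\in(0,1/3]$. Set $\ell=\log(1/\epsilon)$, $j_0=1000H/\mu$, $N=\lceil2j_0\ell/\epsilon\rceil$, $B=\lceil TH\rceil$ and $u=0$.
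2. For $j=1,\dots,N$:
   1. Record $u$. Set $\eta=\eta_j:=2/(\mu(j+j_0))$ and draw a probe from $P_u$.
   2. For each $t$, let $\hat\Delta_t$ be the mean of $f_u$ over $B$ completions of $(y_{<t},y_t)$, minus its mean over $B$ completions of $(y_{<t},\tilde y_t)$.
   3. For each $t$, evaluate $f_u$ on one fresh completion of each of $(y_{<t},y_t)$, $(y_{<t},\tilde y_t)$ and $y_{<t}$. Call the values $f_1,f_2,f_3$, and set $\hat\omega_t=1-6\eta(f_1+f_2+2f_3)$.
   4. Set $g_t=\zeta_t(\hat\omega_t\hat\Delta_t-\lambda\langle u_t,w_t\rangle)w_t-\Sigma_tu_t$ and update $u\leftarrow\Pi(u+\eta g)$.
3. **Output:** the recorded iterates.

## 4 Global Guarantees

### 4.1 From a gradient to an exact secant

For $u,v\in\mathcal U$, define

$$
\Gamma(v,u):=\lambda\,\mathrm{KL}(\pi_v\|\pi_u)+\tfrac12(v-u)^\top\Sigma(v-u).
$$

The *guided law* $P_{u\to v}$ differs from $P_u$ in two ways. First, the response $y$ is drawn from $\pi_v$, while the alternatives still come from $\pi_u$. Second, given the tokens, the coins are independent with

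$$
\Pr(\zeta_t=1)=\frac{\tanh(z_t/2)}{z_t},\qquad z_t:=\langle v_t-u_t,w_t\rangle,
$$

interpreted as $1/2$ at $z_t=0$. This law appears only in the analysis.

**Proposition 1 (Exact secant identity).** *For all $u,v\in\mathcal U$,*

$$
\mathbb E_{P_{u\to v}}\langle g^0,v-u\rangle=J(v)-J(u)+\Gamma(v,u), \tag{3}
$$

$$
\mathrm{KL}(P_{u\to v}\|P_u)\le3\,\mathrm{KL}(\pi_v\|\pi_u). \tag{4}
$$

Appendix B.2 gives the proof. Under Assumption 1 we have $\Gamma(v,u)\ge\frac\mu2\|v-u\|^2$, so (3) gives the inequality satisfied by the gradient of a strongly concave function. The divergence that pays for the change of measure in (4) appears with a favorable sign in (3).

### 4.2 Success probability of one run

**Theorem 1 (Horizon-free success probability).** *In the setting of Section 2, under Assumption 1, some iterate of Algorithm 1 is $\epsilon$-optimal with probability at least*

$$
\tfrac14\,\epsilon^{\,12000/\mu^2}.
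$$

Appendix B.3 gives the proof. The main difficulty is the size of the gradient under the guided law. The $\Delta_t$ are built from the increments of a bounded $\pi_u$-martingale, but their sum of squares can be large under another policy. The weights $\hat\omega_t$ add a positive multiple of that sum to the right side of (3). This cancels its contribution to the step-size error.

### 4.3 Freezing the rollouts

Independent restarts would use $\epsilon^{-O(1/\mu^2)}$ reward queries. Pre-logit steering leaves the hidden states of a given response unchanged, so cached reference rollouts can be reweighted for every iterate. This lowers the query exponent from $1/\mu^2$ to $1/\mu$.

**Theorem 2 (Global optimization from reference rollouts).** *In the setting of Section 2, let Assumption 1 hold and let $\epsilon,\delta\in(0,1/3]$. There is an algorithm that returns an $\epsilon$-optimal $u$ with probability at least $1-\delta$. It queries the reward on one nonadaptive batch of*

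$$
e^{O(1/\mu)}\,\mathrm{poly}\big(T,1/\epsilon,\log(1/\delta)\big)
$$

*branched rollouts of $\pi_{\rm ref}$, and it runs in time*

$$
\epsilon^{-O(1/\mu^2)}\,\mathrm{poly}\big(T,d,V,\log(1/\delta)\big).
$$

*The implied constants and polynomial degrees are absolute.*

Appendix B.4 gives the proof. The following consequences, proved in Appendix B.5, concern the exact objective without damping.

**Corollary 1 (Undamped KL objective).** *Let $\Sigma=0$, and do not impose Assumption 1. An $\epsilon$-optimal $u$ can be found with probability $2/3$ in each of the following cases.*

*(a) The model is arbitrary and $\mathcal U$ is the ball of radius $\rho\ge1$. The time is $\exp\big(O(\rho^4\epsilon^{-2}\log(1/\epsilon))\big)\,\mathrm{poly}(T,d,V)$.*

*(b) $\mathcal U=\mathbb R^{dT}$, $\lambda>0$, and every reference token probability is at least $p_0>0$. The time is $\epsilon^{-C}\,\mathrm{poly}(T)$, where $C$ depends only on $W$, $\lambda$ and $p_0$.*

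A floor $p_0$ exists for any unmasked softmax head whose input is bounded.

**Remark 1 (Other interventions).** The proofs of Theorems 1 and 2 work one prefix at a time. They remain valid if $W_a$ depends on the prefix, provided the diameter bound holds. They therefore cover log-linear policies with position-specific parameters. Shared parameters correspond to $\mathcal U=\{u_1=\dots=u_T\}$, with norms measured on the stacked vector.

### 4.4 Computational overhead

An iteration uses one probe and $T(2B+3)$ completions. One run therefore uses $O(T^2H^2\mu^{-1}\epsilon^{-1}\log(1/\epsilon))$ rollouts. It forms no on-policy Fisher matrix and does not differentiate through the backbone.

## 5 Lower Bounds

For the first two bounds, take tokens $\pm1$, rows $W_{\pm1}=\pm\frac12$, the uniform reference model and $\mathcal U=[-3,3]^T$. We consider two penalties:

- the *exact KL penalty*, with $\Sigma=0$ and $\lambda=25\mu$;
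- the *frozen-Fisher penalty*, with $\lambda=0$ and $\Sigma_t=4\mu F_t(0)=\mu$.

On this box $F_t\ge1/25$, so both satisfy Assumption 1.

**Theorem 3 (Optimality of the exponents).** *Consider algorithms that return an $\epsilon$-optimal point with probability at least $2/3$.*

*(a) For either penalty and all small $\mu$, accuracy $\epsilon=1/4$ requires $e^{\Omega(1/\mu)}$ reward queries, at a horizon $T=\Theta(1/\mu)$.*

*(b) Assume the randomized Exponential Time Hypothesis. For either penalty, no algorithm runs in time $2^{o(1/\mu^2)}\,\mathrm{poly}(T,1/\epsilon)$. This holds already for explicit rewards, $T=\Theta(1/\mu^2)$ and $\epsilon=\mu^{38}$.*

*(c) For general models with masked tokens, without Assumption 1, no polynomial-time algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds already for $d=1$, $V=4$, $\mathcal U=\mathbb R^T$, $\Sigma=0$ and $\lambda=\epsilon=0.01$.*

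Appendix B.6 gives the proof. At $\epsilon=\mu^{38}$, Theorem 2 has time exponent $O(\mu^{-2}\log(1/\mu))$, which matches (b) up to the logarithm. As functions of $\mu$, the exact objective and its frozen surrogate thus have the same worst-case exponents, up to that logarithm.

## 6 Conclusion

For bounded rewards and a penalty of fixed positive curvature, pre-logit steering can be optimized globally in polynomial time, with the exact sequence-level KL and no realizability assumption. The number of reward queries is exponential in $1/\mu$ and the running time in roughly $1/\mu^2$. The first exponent cannot be improved, and the second is conditionally optimal up to a logarithm.

**Limitations.** These are worst-case complexity results with large constants, and we report no experiments. They do not show that MISVO itself reaches a global maximum. Since $\operatorname{tr}F_t\le1/2$, an undamped KL penalty has $\mu\le\lambda/(2d)$, so an exponent free of the width requires damping. The constant in Corollary 1(b) is very large, and we have not optimized the degree in $T$. Interventions inside the backbone are not covered.

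## Appendix A. Related Work

**Steering at the head.** Kanai et al. [2] optimize pre-logit interventions by adaptive importance sampling. The objective studied here, and the split of its gradient into Fisher and suffix terms, come from [1]. Cohen et al. [3] analyze a shared logit bias when the soft value function approximately factorizes. Our guarantee is relative to the best intervention and needs no such structure.

**Global convergence of policy gradient.** Known results assume closure under policy improvement [5], gradient domination [7] or realizable values [8], or they include a function-approximation error [4, 6]. In particular, Fisher nondegeneracy in [6] leaves such an error. Those bounds are polynomial in the conditioning parameters. We remove the error term at a cost exponential in the inverse curvature, which Theorem 3 shows to be unavoidable.

**Approximation schemes for nonconvex problems.** The closest antecedents are in agnostic learning. Zhang et al. [9] use random restarts, with an exponent free of the dimension, for Lipschitz losses of linear predictors. Diakonikolas, Kane and Manurangsi [10] obtain proper learners by guessing the examples on which an online learner updates. We borrow that idea. Its direct use with whole-response scores puts $T$ in the exponent, because those scores can have squared norm of order $T$. Approximation schemes are also known for Gaussian inputs with queries [11] and for mean-field problems on product spaces [12], the latter with matching conditional lower bounds. Our setting allows arbitrary dependence between tokens, and its penalty depends on the prefixes that the policy visits.

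**Tools.** The telescoping in Proposition 1 is the performance-difference argument [13]. Branching is the vine estimator of [14], applied to language models in [15]. The hyperbolic tangent identity is a form of the logarithmic-mean chain rule [16]. The step-size analysis follows [17]. Theorem 2 uses standard importance resampling; see [18] for its sample size.

## Appendix B. Theoretical Results

### B.1 Preliminary lemmas

**Lemma 1 (Token-level bounds).** *Fix a prefix and put $p=\pi_u^t$, $q=\pi_v^t$ and $h=v_t-u_t$. Then:*

1. *$\mathrm{KL}(q\|p)=\int_0^1s\,h^\top F_t(u_t+sh)h\,ds\le\|h\|^2/8$.*
2. *$\sum_aq(a)^2/p(a)\le e^{\|h\|^2/4}$, where the sum runs over unmasked tokens.*
3. *$\kappa_t(u)\le\kappa_t(v)+\|u_t\|\sqrt{\mathrm{KL}(q\|p)/2}$.*

*Proof.* Let $A(s)=\log\mathbb E_pe^{s\langle W_a,h\rangle}$. Then $A''(s)=h^\top F_t(u_t+sh)h$. This is the variance of a variable with range at most $\|h\|$, so $A''\le\|h\|^2/4$. Item 1 follows from $\mathrm{KL}(q\|p)=A'(1)-A(1)=\int_0^1sA''(s)\,ds$. The logarithm of the sum in item 2 is $A(2)-2A(1)+A(0)\le\|h\|^2/4$.

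For item 3, the function $\phi=\log(p/\pi_{\rm ref}^t)$ has range at most $\|u_t\|$. Moreover $\mathbb E_p\phi=\kappa_t(u)$ and $\mathbb E_q\phi=\kappa_t(v)-\mathrm{KL}(q\|p)\le\kappa_t(v)$. Apply Pinsker's inequality to $\mathbb E_p\phi-\mathbb E_q\phi$. ∎

**Lemma 2 (Consequences of nondegeneracy).** *Under Assumption 1, all $u,v\in\mathcal U$ satisfy*

$$
\Gamma(v,u)\ge\tfrac\mu2\|v-u\|^2,\qquad \Gamma(v,u)\ge2\mu H\,\mathrm{KL}(\pi_v\|\pi_u). \tag{5}
$$

*A maximizer $u^*$ of $J$ exists, lies in $\mathcal U_r$, and has $\Gamma(u^*,0)\le1$. For $u\in\mathcal U_r$, we have $\lambda\sum_t\kappa_t(u)\le H-1$ on every response, so $f_u\in[1-H,1]$.*

*Proof.* The first inequality follows from the chain rule, Lemma 1(1) and convexity of $\mathcal U$. Lemma 1(1) also gives $\mathrm{KL}(\pi_v\|\pi_u)\le\|v-u\|^2/8$. Hence $\Gamma(v,u)\ge\max(\lambda,4\mu)\,\mathrm{KL}(\pi_v\|\pi_u)$, and $\max(\lambda,4\mu)\ge2\mu H$.

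The claims about $u^*$ follow from continuity, $J(0)\ge0$ and $J(u)\le1-\Gamma(u,0)$. Finally, $\lambda\sum_t\kappa_t(u)\le\lambda r^2/8=H-1$. ∎

### B.2 Proof of Proposition 1

**Step 1: one token.** Fix a prefix and put $p=\pi_u^t$ and $q=\pi_v^t$. Let $P(a,b)=q(a)p(b)$ and $P'(a,b)=P(b,a)$. With $z=\langle v_t-u_t,W_a-W_b\rangle$, we have $P/P'=e^z$ on the common support. Therefore

$$
\tanh(z/2)=\frac{P-P'}{P+P'}.
$$

Let $\phi$ be any function of the token, possibly depending on the prefix. The product $\tanh(z/2)(\phi(a)-\phi(b))$ is symmetric in $a$ and $b$. Its mean under $P$ thus equals its mean under $(P+P')/2$, which is $\frac12\sum(P-P')(\phi(a)-\phi(b))$. By the definition of the guided coin,

$$
\mathbb E_{P_{u\to v}}\big[\zeta_tz_t\big(\phi(y_t)-\phi(\tilde y_t)\big)\,\big|\,y_{<t}\big]=\mathbb E_q\phi-\mathbb E_p\phi. \tag{6}
$$

**Step 2: summing over positions.** Let $M_t=\mathbb E_{\pi_u}[f_u\mid y_{\le t}]$. Then $Q_t(y_t)=M_t$ and $\mathbb E_pQ_t=M_{t-1}$. Applying (6) with $\phi=Q_t$ and telescoping gives

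$$
\mathbb E_{P_{u\to v}}\sum_t\zeta_tz_t\Delta_t=\mathbb E_{\pi_v}f_u-M_0
=\mathbb E_{\pi_v}R-\lambda\,\mathbb E_{\pi_v}\sum_t\kappa_t(u)-\mathbb E_{\pi_u}R+\lambda K(u).
$$

Next take $\phi=-\lambda\log(p/\pi_{\rm ref}^t)$, for which $\phi(y_t)-\phi(\tilde y_t)=-\lambda\langle u_t,w_t\rangle$. This gives

$$
-\lambda\,\mathbb E_{P_{u\to v}}\sum_t\zeta_tz_t\langle u_t,w_t\rangle
=-\lambda K(v)+\lambda\,\mathrm{KL}(\pi_v\|\pi_u)+\lambda\,\mathbb E_{\pi_v}\sum_t\kappa_t(u).
$$

Finally,

$$
-\langle\Sigma u,v-u\rangle=\tfrac12u^\top\Sigma u-\tfrac12v^\top\Sigma v+\tfrac12(v-u)^\top\Sigma(v-u).
$$

The sum of the three identities is (3).

**Step 3: the cost of guiding.** In the chain rule for $\mathrm{KL}(P_{u\to v}\|P_u)$, the response contributes $\mathrm{KL}(\pi_v\|\pi_u)$ and the alternatives contribute zero.

Write the mean of a guided coin as $\theta/2$, where $\theta=\tanh(s)/s$ and $s=|z_t|/2$. Its $\chi^2$ divergence from a fair coin is $(1-\theta)^2$. The inequality $\tanh s\ge s/(1+s)$ gives

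$$
(1-\theta)^2\le\tanh^2(z_t/2). \tag{7}
$$

Since KL is at most $\chi^2$, the coin at a given prefix contributes at most

$$
\mathbb E_P\tanh^2(z/2)=\frac12\sum\frac{(P-P')^2}{P+P'}\le\sum\big(\sqrt P-\sqrt{P'}\big)^2=2-2\Big(\sum_a\sqrt{p(a)q(a)}\Big)^2.
$$

By Jensen's inequality, the last square is at least $e^{-\mathrm{KL}(q\|p)}$. The contribution is therefore at most $2\,\mathrm{KL}(q\|p)$. Averaging over prefixes from $\pi_v$ and summing proves (4). ∎

### B.3 Proof of Theorem 1

Fix a maximizer $u^*$. Let $\mathbb P$ be the law of all draws in Algorithm 1. Let $\mathbb P^*$ be the law of the *guided run*, which draws each probe from $P_{u\to u^*}$ and is otherwise identical.

In Steps 1 and 2, we condition on the current iterate $u\in\mathcal U_r$ and write

$$
h=u^*-u,\qquad G=J(u^*)-J(u),\qquad \Gamma=\Gamma(u^*,u),\qquad \mathcal V=\mathbb E^*\sum_t\Delta_t^2.
$$

**Step 1: the effect of the weights.** Given the probe, $\hat\omega_t$ and $\hat\Delta_t$ are independent. Their product has conditional mean

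$$
\Delta_t+6\eta\big(\phi_t(y_t)-\phi_t(\tilde y_t)\big),\qquad \phi_t(a):=-Q_t(a)^2-2M_{t-1}Q_t(a).
$$

Fix a prefix, with $p=\pi_u^t$ and $q=\pi_{u^*}^t$. The two tokens are independent and $\mathbb E_pQ_t=M_{t-1}$, so

$$
\mathbb E^*[\Delta_t^2\mid y_{<t}]=\mathbb E_qQ_t^2-2M_{t-1}\mathbb E_qQ_t+\mathbb E_pQ_t^2.
$$

It follows that

$$
\mathbb E_q\phi_t-\mathbb E_p\phi_t=\mathbb E^*\big[\Delta_t^2-2M_t^2+2M_{t-1}^2\,\big|\,y_{<t}\big].
$$

Apply (6), sum over $t$, and discard the nonnegative term $2M_0^2$. Together with (3), this yields

$$
\mathbb E^*\langle g,h\rangle\ge G+\Gamma+6\eta\mathcal V-12\eta\,\mathbb E^*f_u^2. \tag{8}
$$

**Step 2: second moments.** By Lemma 1(3) and Cauchy–Schwarz, every response satisfies

$$
\Big(\sum_t\kappa_t(u)\Big)^2\le2\Big(\sum_t\kappa_t(u^*)\Big)^2+r^2\sum_t\mathrm{KL}(\pi_{u^*}^t\|\pi_u^t).
$$

Lemma 2 gives $\lambda\sum_t\kappa_t(u^*)\le H-1$ and $\lambda K(u^*)\le1$. Also $\lambda r^2\le8H$ and $f_u^2\le1+(\lambda\sum_t\kappa_t(u))^2$. Hence

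$$
\mathbb E^*f_u^2\le2H+8H\Gamma. \tag{9}
$$

We next bound the three parts of $g$, using $\|w_t\|\le1$ and $\eta H\le1/500$.

- We have $|\hat\omega_t|\le1+24\eta H\le2$. Since $f_u$ has range at most $H$, also $\mathbb E^*\sum_t\hat\Delta_t^2\le\mathcal V+TH^2/(2B)\le\mathcal V+H/2$.
- The Fisher part has squared norm at most $\lambda^2r^2\le8H$.
- Since $\Sigma\preceq I$, we have $\|\Sigma u\|^2\le2u^{*\top}\Sigma u^*+2h^\top\Sigma h\le4+4\Gamma$.

Therefore

$$
\mathbb E^*\|g\|^2\le12\mathcal V+42H+12\Gamma. \tag{10}
$$

When we combine (8)–(10), the terms in $\mathcal V$ cancel:

$$
\mathbb E^*\Big[\langle g,h\rangle-\frac\eta2\|g\|^2\Big]\ge G+(1-102\eta H)\Gamma-45\eta H\ge G+\tfrac34\Gamma-45\eta H. \tag{11}
$$

**Step 3: the guided run converges.** Index these quantities by the iteration $j$. Since $u^*\in\mathcal U_r$, projection gives

$$
\|h_{j+1}\|^2\le\|h_j\|^2-2\eta_j\langle g,h_j\rangle+\eta_j^2\|g\|^2.
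$$

Use (11), together with $\frac12\Gamma_j\ge\frac\mu4\|h_j\|^2$ and $\frac1{2\eta_j}=\frac\mu4(j+j_0)$. We obtain

$$
\mathbb E^*\big[G_j+\tfrac14\Gamma_j\big]\le\tfrac\mu4(j-1+j_0)\,\mathbb E^*\|h_j\|^2-\tfrac\mu4(j+j_0)\,\mathbb E^*\|h_{j+1}\|^2+45H\eta_j.
$$

Since $\|h_1\|^2\le2/\mu$, summing gives

$$
\sum_{j=1}^N\mathbb E^*\big[G_j+\tfrac14\Gamma_j\big]\le j_0\Big(\tfrac12+0.09\log(1+N/j_0)\Big)\le j_0\ell. \tag{12}
$$

The last inequality uses $1+N/j_0\le4/\epsilon^2$ and $\ell\ge1$.

Let $\mathcal A$ be the event that some iterate is $\epsilon$-optimal. All $G_j$ and $\Gamma_j$ are nonnegative, so $\mathbb E^*\min_jG_j\le j_0\ell/N\le\epsilon/2$. By Markov's inequality, $\mathbb P^*(\mathcal A)\ge1/2$.

**Step 4: removing the guide.** The chain rule, (4), (5) and (12) give

$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\frac3{2\mu H}\sum_j\mathbb E^*\Gamma_j\le\frac{6j_0\ell}{\mu H}=\frac{6000\,\ell}{\mu^2}=:\Xi. \tag{13}
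$$

Data processing for the indicator of $\mathcal A$ gives $\mathbb P^*(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\Xi+\log2$. Hence $\mathbb P(\mathcal A)\ge\frac14e^{-2\Xi}$, as claimed. ∎

### B.4 Proof of Theorem 2

We find a $3\epsilon$-optimal point, which suffices after rescaling $\epsilon$. A run makes $D:=N(1+T(2B+3))$ draws, each a probe or a completion. Put $m=\lceil e^{3/\mu}(100D)^2\rceil$.

**Step 1: the pool.** For each iteration, draw a list of $m$ independent probes from $P_0$. For each of these probes, and each completion that Algorithm 1 would request from it, draw a list of $m$ independent reference completions. Query the reward on all completions and cache the reference token distributions. The number of queries is at most $Dm^2=e^{O(1/\mu)}\,\mathrm{poly}(T,1/\epsilon)$.

A *pooled run* replaces each draw by a choice from the corresponding list. An entry is chosen with probability proportional to the likelihood ratio $\varrho$ of the desired law to the reference law. A *guided pooled run* does the same, but chooses probes using the ratio $\varrho^*=dP_{u\to u^*}/dP_0$.

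**Step 2: accuracy of resampling.** Apply Lemma 1(2) and (7) successively at each position. For $u\in\mathcal U_r$, this gives

$$
\mathbb E_{P_0}(\varrho^*)^2\le\exp\Big(\tfrac14\big(\|u^*\|^2+\|u\|^2+\|u^*-u\|^2\big)\Big)\le e^{3/\mu}.
$$

The other ratios obey the same bound. If $Z$ is the average of one of these ratios over its list, then $\mathbb E|Z-1|\le1/(100D)$.

Relative to the law of the list, index $i$ is chosen with density $\varrho_i/(mZ)$. Under the density $\varrho_i/m$, the chosen entry would have exactly the desired law. These two joint laws are at total variation distance $\frac12\mathbb E|Z-1|$.

A run uses each list at most once. Averaged over the pool, the entries chosen by a guided pooled run are therefore within total variation $1/200$ of $\mathbb P^*$.

**Step 3: success given the pool.** Let $Z_j$ and $Z_j^*$ be the averages of $\varrho$ and $\varrho^*$ over the probe list at iteration $j$. In a guided pooled run, $\sum_j(|Z_j-1|+|Z_j^*-1|)$ has mean at most $1/50$. With probability at least $24/25$, it is at most $1/2$, and then $\prod_jZ_j/Z_j^*\le e$.

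Let $L$ be the sum of $\log(\varrho^*/\varrho)$ over the chosen probes. In the unpooled guided run, $L=\log(d\mathbb P^*/d\mathbb P)$. Its negative part has mean at most one, so (13) gives $\mathbb E^*L^+\le\Xi+1$. Thus $L\le10(\Xi+1)$ with $\mathbb P^*$-probability at least $9/10$.

Consider the event that $\mathcal A$ holds, $L\le10(\Xi+1)$ and $\prod_jZ_j/Z_j^*\le e$. In a guided pooled run, it has probability at least $\frac12-\frac1{10}-\frac1{200}-\frac1{25}>\frac13$. With probability at least $1/6$ over the pool, its conditional probability is therefore at least $1/6$.

Given the pool, the likelihood ratio of the guided choices to the unguided choices is $e^L\prod_jZ_j/Z_j^*$. On the event above, it is at most $e^{10\Xi+11}$. For such a pool, an ordinary pooled run succeeds with probability at least $\frac16e^{-10\Xi-11}$.

Draw $O(\log(1/\delta))$ independent pools and perform $O(e^{10\Xi})$ runs on each. With probability at least $1-\delta/2$, the set $\mathcal C$ of all iterates contains an $\epsilon$-optimal point.

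**Step 4: selection.** For $u\in\mathcal C$,

$$
J(u)+\tfrac12u^\top\Sigma u=\mathbb E_{\pi_{\rm ref}}\big[(\pi_u/\pi_{\rm ref})f_u\big].
$$

By Lemma 1(2), the integrand has second moment at most $H^2e^{1/(2\mu)}$. Use median-of-means estimates on a common independent sample of $O(H^2e^{1/(2\mu)}\epsilon^{-2}\log(|\mathcal C|/\delta))$ reference rollouts. With probability at least $1-\delta/2$, all estimates are accurate to $\epsilon$. The candidate with the largest estimate is then $3\epsilon$-optimal.

The size of this sample is known in advance, so it can be part of the same batch. Since $\log|\mathcal C|=O(\Xi+\log(1/\delta))$, the stated bounds follow. ∎

### B.5 Proof of Corollary 1

For (a), set $\mu=\epsilon/\rho^2$ and $\Sigma_t=\mu I$. This lowers the objective by at most $\epsilon/2$ on $\mathcal U$. Apply Theorem 2 with accuracy $\epsilon/2$.

For (b), directions orthogonal to all row differences have no effect, so we may assume that the differences span $\mathbb R^d$. All constants below depend only on $W$, $\lambda$ and $p_0$.

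**Step 1: comparing prefixes.** If $\|u_t\|\le\rho$, every steered token probability is at least $p_0e^{-\rho}$. Hence $F_t(u_t)\succeq\alpha(\rho)I$ for some $\alpha(\rho)>0$. By Lemma 1(1), $\kappa_t$ is nondecreasing along rays from zero, so

$$
\tfrac12\alpha(1)\min(\|u_t\|^2,1)\le\kappa_t(u)\le\min\big(\|u_t\|^2/8,\ \log(1/p_0)\big).
$$

It follows that $\sum_t\kappa_t(u)\le C_1K(u)$ on every response, for a constant $C_1$.

**Step 2: bounding the optimizer.** For $\sigma>0$, let $u$ maximize $J(u)-\frac\sigma2\|u\|^2$. Then $\lambda K(u)\le1$, so $|\Delta_t|\le1+C_1$. By (2), stationarity reads

$$
\tfrac12\,\mathbb E_{P_u}\big[(\Delta_t-\lambda\langle u_t,w_t\rangle)w_t\big]=\sigma u_t. \tag{14}
$$

There are finitely many sets $\mathcal S$ of row differences. We can therefore choose $C_2\ge2$ so that $\|v\|\le C_2\max_{w\in\mathcal S}|\langle v,w\rangle|$ whenever $v\in\operatorname{span}\mathcal S$.

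The numbers $|\langle u_t,W_a-W_b\rangle|$ take at most $V^2$ values. So for some $\theta=C_2^i(1+C_1)/\lambda$ with $0\le i\le V^2$, none of them lies in $(\theta,C_2\theta]$. Let $\mathcal S$ consist of the differences $w$ with $|\langle u_t,w\rangle|\le\theta$. Write $u_t=v+v^\perp$, where $v$ is the projection onto $\operatorname{span}\mathcal S$. Then $\|v\|\le C_2\theta$.

For $w\in\mathcal S$, we have $\langle v^\perp,w\rangle=0$. For any other difference, $|\langle u_t,w\rangle|>C_2\theta$. In that case $\langle v^\perp,w\rangle$ has the sign of $\langle u_t,w\rangle$, while $\Delta_t-\lambda\langle u_t,w\rangle$ has the opposite sign. Pairing (14) with $v^\perp$ gives $\sigma\|v^\perp\|^2\le0$. Therefore

$$
\|u_t\|\le\rho:=C_2^{V^2+1}(1+C_1)/\lambda.
$$

**Step 3: reduction to Theorem 2.** Letting $\sigma\to0$ shows that the supremum of $J$ is attained on $\{u:\max_t\|u_t\|\le\rho\}$. On this convex set, Assumption 1 holds with $\mu=\lambda\alpha(\rho)$. Theorem 2 applies. ∎

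### B.6 Proof of Theorem 3

In (a) and (b), the tokens are independent with means $x_t=\tanh(u_t/2)$.

**Part (a).** Let $T=\lfloor1/(180\mu)\rfloor$. Draw $s$ uniformly from $\{\pm1\}^T$ and set $R(y)=\mathbf 1[\langle s,y\rangle\ge T/2]$.

At $u=3s$, either penalty is at most $18\mu T\le0.1$. Since $\tanh(3/2)>0.9$, the expected reward is at least $0.9$ for small $\mu$. Every $1/4$-optimal point thus has expected reward at least $1/2$.

Run an algorithm that makes $q$ queries, answering zero each time. Its queries and output are then independent of $s$. By Hoeffding's inequality, some answer is wrong with probability at most $qe^{-T/8}$. The output's expected reward, averaged over $s$, is at most $e^{-T/8}$. The success probability is therefore at most $(q+2)e^{-T/8}$, which proves (a).

**Part (b).** Under the randomized Exponential Time Hypothesis, Max-Cut on simple $n$-vertex graphs has no randomized $2^{o(n)}$-time algorithm. This follows from the sparsification lemma [19] and the standard linear-size reduction through not-all-equal 3-SAT.

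*Step 1: the instance.* As a function of the token mean, either penalty equals $\alpha x^2+\gamma x^4$ plus higher even powers with nonnegative coefficients. For exact KL, $\alpha=25\mu/2$ and $\gamma=\alpha/6$. For frozen Fisher, $\alpha=2\mu$ and $\gamma=2\alpha/3$.

Given a graph with edge set $E$, take $T=2n$ and call the tokens $y_i$ and $y_i'$. Put

$$
\vartheta=\frac1{4\sqrt n},\qquad\theta=\arctan\vartheta,\qquad\nu=n^{-4},\qquad\tau=n^{-7}.
$$

Choose $\mu=\Theta(n^{-1/2})$ so that $2\alpha=\frac14\vartheta\cos^n\theta$. For large $n$, the reward

$$
R=\tfrac12+\tfrac14\sin\Big(\theta\sum_iy_iy_i'\Big)+\gamma\tau\Big[4\sum_iy_iy_i'-\nu\sum_{ij\in E}(y_iy_j+y_i'y_j')\Big]
$$

lies in $[0,1]$. With $z_i=x_ix_i'$, the mean of the sine term is $\frac14\cos^n\theta\cdot\operatorname{Im}\prod_i(1+\mathrm i\vartheta z_i)$. In particular, $J$ can be evaluated in polynomial time. Define

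$$
\Psi(w)=\sum_i(2w_i^2-w_i^4)-\nu\sum_{ij\in E}w_iw_j.
$$

*Step 2: an upper bound.* Let $S=\sum_i(x_i^4+x_i'^4)$. The product above has an argument of absolute value at most $\vartheta\|z\|_1$, and modulus at most $1+\vartheta^2\|z\|^2$. Also $\|z\|^2\le S/2$ and $\|z\|_1\le n\min(1,\sqrt S)$. Since $\alpha\le6\gamma$, the mean of the sine term is at most

$$
2\alpha\|z\|_1\big(1+\vartheta^2\|z\|^2\big)\le\alpha\big(\|x\|^2+\|x'\|^2\big)+\tfrac\gamma2S\min(1,\sqrt S).
$$

Subtracting the penalty and using $2x_ix_i'\le x_i^2+x_i'^2$ gives

$$
J-\tfrac12\le\gamma\tau^2\big[\Psi(x/\sqrt\tau)+\Psi(x'/\sqrt\tau)\big]+\tfrac\gamma2S\min(1,\sqrt S). \tag{15}
$$

At a maximizer, $J\ge J(0)=\frac12$. Then (15) implies $S/2\le3\tau(\|x\|^2+\|x'\|^2)\le3\tau\sqrt{2nS}$. The last term of (15) is consequently $O(\gamma n^{3/2}\tau^3)$.

For any $w$, let $s\in\{\pm1\}^n$ be its sign vector and let $h=\|w-s\|$. We have $(w_i^2-1)^2\ge(w_i-s_i)^2$, and the adjacency matrix has norm at most $n$. Hence

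$$
\Psi(w)\le\Psi(s)-h^2+\nu n^{3/2}h+\tfrac12\nu nh^2\le\Psi(s)+\tfrac12\nu^2n^3.
$$

*Step 3: a lower bound.* Take $x=x'=\sqrt\tau\,s$ with $s\in\{\pm1\}^n$. The sine term has mean at least $2\alpha n\tau(1-O(n\tau^2))$. The penalty is $2n(\alpha\tau+\gamma\tau^2+O(\gamma\tau^3))$. Therefore

$$
J-\tfrac12\ge2\gamma\tau^2\Psi(s)-O(\gamma n^2\tau^3).
$$

*Step 4: recovering the cut.* For sign vectors, $\Psi(s)=n+\nu(2\,\mathrm{cut}(s)-|E|)$. Steps 2 and 3 give

$$
\frac{\max J-\frac12}{2\gamma\tau^2}=n+n^{-4}\big(2\,\mathrm{maxcut}-|E|\big)+O(n^{-5}).
$$

Now $\mu^{38}=\Theta(n^{-19})=o(\gamma\tau^2\nu)$. The value of a $\mu^{38}$-optimal point therefore determines the maximum cut size. Since $1/\mu^2=\Theta(n)$, this proves (b).

**Part (c).** Add two neutral tokens with zero rows to the tokens $\pm1$. The reference model first spells a uniformly random edge of a given graph in neutral tokens. It then has one position for each vertex. It emits a uniform sign at the two endpoints of the edge and a fixed neutral token elsewhere. The reward is one exactly when the two signs differ.

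The expected reward of $u$ is the expected fraction of edges cut by independent signs with means $\tanh(u_i/2)$. Moreover $K(u)\le2\log2$. Let $c\ge1/2$ be the maximum cut fraction. Then $\sup J\ge c-0.014$.

By the method of conditional expectations, a $0.01$-optimal point yields a cut of fraction at least $c-0.024\ge0.952\,c$. Approximating Max-Cut within any constant factor above $16/17$ is NP-hard [20]. This proves (c). ∎
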